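# A SHARP RETURN TIME CONDITION FOR THE COST DIFFERENCE FORMULA IN THE AVERAGE COST CONTROL OF DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nondegenerate diffusion with bounded drift control and bounded running cost, Kushner expressed the difference between the average costs of two feedback controls as an integral against an invariant measure. He assumed a Liapunov condition, and a second condition on the square of the Liapunov function. Keeping the first, we determine which moments of the return time $\tau$ can replace the second. Let $\Lambda\ge1$ be continuous, nondecreasing and slowly varying. In dimension at least two, finiteness of $E\tau^2\Lambda(\tau)$ under every feedback control guarantees absolute convergence of the integral if and only if $\int^\infty dt/(t\Lambda^2(t))<\infty$. In particular, uniformly bounded second moments do not suffice. For $n\ge2$, the moment $E\tau^n\Lambda(\tau)$ guarantees $n$ nested Liapunov functions, common to all controls, if and only if $\int^\infty dt/(t\Lambda^{n/(n-1)}(t))<\infty$. Neither obstruction occurs in dimension one.

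## 1. Introduction

This paper determines how much recurrence is needed for the identity on which Kushner [1] bases his optimality condition. The main Theorems are 3.1 (existence of nested Liapunov functions), 4.1 (validity of the identity), 5.1 (the one dimensional case) and 6.1 (an example showing that the moment condition in 3.1 and 4.1 is best possible). The corollary in Section 6 combines them into a necessary and sufficient test.

The system is

$$dx(t)=[f(x(t))+b^u(x(t))]\,dt+\sigma(x(t))\,dB(t),\qquad x(t)\in R^r,\tag{1.1}$$

where $B(\cdot)$ is a Wiener process and (1.1) is understood as a martingale problem. An admissible control is a measurable map $u$ from $R^r$ to a compact convex set $\mathscr U$ containing $0$. Write $b^u(x)=b(x,u(x))$, and similarly $k^u$ for the running cost $k$. Let $a=\sigma\sigma'/2$, and let $\mathscr L^u$ be the generator of (1.1). Conditions (A1)–(A5) are those of [1].

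**(A1)** $\sigma$ is bounded, uniformly continuous and uniformly positive definite.

**(A2)** $f$ is measurable and locally bounded. The functions $b,k$ are bounded, measurable, and continuous in the control, and $b(x,0)=0$.

**(A3)** Each set $\{(b(x,\alpha),k(x,\alpha)):\alpha\in\mathscr U\}$ is convex and compact.

**(A4)** Some $C^2$ function $W_1\ge0$, tending to infinity with $|x|$, satisfies $\mathscr L^uW_1\le-\varepsilon<0$ outside a compact set $K_1$, for all admissible $u$.

**(A5)** $\mathscr L^u(W_1^2)\le C-cW_1$ for all admissible $u$, where $c>0$.

Under (A1), (A2) and (A4), each $u$ has an invariant probability $\mu_u$, an average cost $\theta(u)=\int k^ud\mu_u$, and a relative value function $V^u$ (see Section 2). Put

$$\psi^u=\nabla V^u,\qquad e^{u,v}=k^u-k^v+\psi^u\cdot(b^u-b^v).$$

Using (A5), Kushner shows that for every pair $u,v$

$$\int|V^u|\,d\mu_v<\infty,\tag{1.2}$$

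and from this he obtains the *cost difference formula*

$$\theta(u)-\theta(v)=\int e^{u,v}\,d\mu_v .\tag{1.3}$$

These are (5.13) and (6.5) of [1]. His Lemma 2.2 shows that (A5) also bounds the second moments of the return times. When $u=v$, a second moment is enough for (1.2). One might therefore expect second moments to be enough in general. They are not.

To state the replacement for (A5), fix an integer $n\ge2$ and put

$$\Phi(t)=t^n\Lambda(t).$$

Here $\Lambda:[0,\infty)\to[1,\infty)$ is continuous, nondecreasing and slowly varying, that is, $\Lambda(2t)/\Lambda(t)\to1$. Let $\tau$ be the hitting time of a closed ball $G$ centered at the origin.

**(A6)** For some $G$, $E^u_x\Phi(\tau)<\infty$ for each $x$ and each admissible $u$.

The deciding test is

$$\int_1^\infty\frac{dt}{t\,\Lambda(t)^{n/(n-1)}}<\infty.\tag{1.4}$$

For $\Lambda(t)=\log^\delta(e+t)$, it reads $\delta>1-1/n$. Thus a moment $\tau^2\log^\delta\tau$ guarantees (1.3) if $\delta>1/2$, but not if $\delta=1/2$ and $r\ge2$.

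Call a function *regular* if it is locally in the Sobolev space $W^{2,s}$ for all $s<\infty$. A *Liapunov chain of length $n$* consists of nonnegative functions $U_1,\dots,U_n$, regular outside some ball, which satisfy there, with $U_0=1$,

$$\mathscr L^uU_j\le-U_{j-1}\quad\text{a.e.},\qquad 1\le j\le n,\ \text{all admissible }u.\tag{1.5}$$

Conditions (A4) and (A5) provide a chain of length two. By Itô's Lemma and Kac's moment formula [2], a chain gives, for large $G$,

$$E_x^u\tau^j\le j!\,U_j(x),\qquad x\notin G.\tag{1.6}$$

For a single process the converse holds, with $U_j=E_x\tau^j/j!$. For a controlled process it is governed by (1.4).

For motivation, take $n=2$ and argue informally. Suppose that $v$ reaches, with probability $p_j$, states from which $u$ needs time $2^j$ to return, and that $v$ stays among them for time $t_j$. The integral in (1.2) is then about $\sum p_jt_j2^j$. The moment condition for $v$ bounds $\sum p_j\Phi(t_j)$. But if taking the slow route ends the excursion, the moment conditions for the other controls bound only $\sup p_j\Phi(2^j)$. Schwarz's inequality leads to the series $\sum\Lambda(2^j)^{-2}$.

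The closest earlier result is due to Arapostathis and Borkar [3]; see also [4]. For locally Lipschitz coefficients, they show that positive recurrence under every stationary control yields a common Liapunov function. This is the case $n=1$, in which no extra factor $\Lambda$ is needed. They also characterize optimal controls without (A5). Our example does not conflict with that characterization, since it concerns (1.3) for an arbitrary pair of controls. Nested conditions like (1.5) were used by Hordijk and Sladký [5] for sensitive optimality, and formulas like (1.3) are the basis of Cao [6]. Relations between moments and Liapunov conditions for a single process are studied in [7] and [8]. To our knowledge, the test (1.4) and the failure of the case $\Lambda\equiv1$ are new.

Section 2 collects the tools. Sections 3 and 4 prove sufficiency, Section 5 treats $r=1$, and Section 6 contains the example.

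## 2. The Auxiliary Functions

Assume (A1), (A2) and (A4). The positive constants $c,C$ may change from line to line. We use the linear $W^{2,s}$ theory and the Krylov–Safonov Harnack inequality [9, Chapter 9], and Itô's Lemma for regular functions [10, Section 2.10]. On bounded sets, their constants do not depend on the control.

Let $G\supset K_1$ have radius $\rho$, and let $G_1$ be the concentric ball of radius $\rho+1$. Let $\zeta_N$ be the exit time from $\{|x|<N\}$. For a function $F$, write $F^*=\sup_{t\le\tau}F(x(t))$. By (A4),

$$E^u_x\tau\le W_1(x)/\varepsilon,\qquad P_x^u\{\zeta_N<\tau\}\le W_1(x)/\min_{|y|=N}W_1(y)\quad(|x|<N).\tag{2.1}$$

A *cycle* runs from $\partial G$ to $\partial G_1$ and back to $\partial G$. Denote its duration by $T$, and the invariant law of the successive starting points by $\nu_v$. Khasminskii's representation [1, Theorem 3.1] is

$$\int F\,d\mu_v=E^v_{\nu_v}\int_0^TF(x(t))\,dt\Big/E^v_{\nu_v}T.\tag{2.2}$$

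Hence, for $F\ge0$ and with $C$ independent of $v$,

$$\int F\,d\mu_v\le\sup_{G_1}F+C\sup_{x\in\partial G_1}E_x^v\int_0^\tau F(x(t))\,dt.\tag{2.3}$$

The function $V^u$ is obtained by summing the expected values of $\int(k^u-\theta(u))dt$ over successive cycles, as in [1, Theorem 5.1]. That construction does not use (A5). The Harnack inequality in $G_1$ gives a Doeblin condition for the cycles, uniformly in $u$, so the sum converges geometrically. By the strong Markov property and the linear theory, it is regular. After subtracting a constant, we have

$$\mathscr L^uV^u=\theta(u)-k^u,\qquad V^u(0)=0,\qquad |V^u(x)|\le C(1+E_x^u\tau),\tag{2.4}$$

with $C$ independent of $u$. The gradients $\psi^u$ are therefore bounded on bounded sets, uniformly in $u$.

For a stopping time $S\le\tau$, we have $E^u_{x(S)}\tau\le E_x^u[\tau\mid\mathscr F_S]$. So the bound in (2.4) gives the uniform integrability needed for

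$$V^u(x)=E^u_x\Big[\int_0^S(k^u(x(t))-\theta(u))\,dt+V^u(x(S))\Big].\tag{2.5}$$

It follows that (2.4) determines $V^u$. Indeed, the difference of two solutions is bounded by (2.5), and is then constant by recurrence. In particular, $V^u$ does not depend on $G$. Note also that

$$\mathscr L^vV^u=\theta(u)-k^v-e^{u,v}.\tag{2.6}$$

For measurable $g\ge0$, define

$$J_g(x)=\sup_{u\text{ admissible}}E_x^u\int_0^\tau g(x(t))\,dt.$$

The next two lemmas are standard.

**Lemma 2.1.** *Let $g$ and $J_g$ be bounded on bounded sets. Then $J_g$ is continuous and is regular outside $G$, where $\mathscr L^vJ_g\le-g$ a.e. for every admissible $v$. In particular, $J_g(x(t\wedge\tau))$ is a supermartingale under each $P^v_x$.*

**Proof.** On $\{\rho<|x|<N\}$, consider $\max_{\alpha\in\mathscr U}\mathscr L^\alpha J=-g$ with zero boundary values. Only the first order term is nonlinear, and it can be written as a bounded vector field times $\nabla J$. The Aleksandrov and $W^{2,s}$ estimates therefore give a priori bounds, and the Leray–Schauder theorem gives a solution $J^N$.

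Itô's Lemma and a measurable choice of the maximizer show that $J^N(x)=\max_uE^u_x\int_0^{\tau\wedge\zeta_N}g\,dt$. Thus $J^N\uparrow J_g$. The $W^{2,s}$ estimates hold up to $\partial G$ and are locally uniform in $N$. So the inequality $\mathscr L^vJ^N\le-g$ passes to the limit. Q.E.D.

**Lemma 2.2.** *Let $Y$ be a continuous nonnegative supermartingale. Let $\ell(y)$ be its total local time at $y>0$, normalized by $\int F(Y)\,d\langle Y\rangle=\int F(y)\ell(y)\,dy$. Then, for integers $m\ge1$,*

$$E\,\ell(y)^m\le m!\,(2y)^m\,P\{\sup_tY_t\ge y\}.\tag{2.7}$$

**Proof.** Write $\ell_t$ for the local time at $y$ up to time $t$. By Tanaka's formula [11, Chapter VI], $\min(Y_t,y)+\ell_t/2$ is a nonnegative local supermartingale. Hence $E[\ell_\infty-\ell_S\mid\mathscr F_S]\le2y$ for every stopping time $S$. The identity

$$(\ell_\infty-\ell_S)^m=m\int_S^\infty(\ell_\infty-\ell_t)^{m-1}d\ell_t$$

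and induction give $E[(\ell_\infty-\ell_S)^m\mid\mathscr F_S]\le m!(2y)^m$. Take $S=\inf\{t:Y_t\ge y\}$. Q.E.D.

## 3. Existence of a Liapunov Chain

Lemma 3.1 makes (A6) uniform in the control, in the spirit of [3]. Lemma 3.2 uses the moments of feedback controls to estimate how often one control visits states that are bad for another. Fix $D$ such that $\Phi(2t)\le D\Phi(t)$ for all $t$.

**Lemma 3.1.** *Assume (A1), (A2), (A4) and (A6). After enlarging $G$, the function $\sup_uE^u_x\Phi(\tau)$ is bounded on bounded sets.*

**Proof.** Let $\tau_p$ be the hitting time of the ball of radius $p\ge\rho$. For $p<N<R\le\infty$, put

$$F(x)=E_x^u\Phi(\tau_p\wedge\zeta_R),\qquad S=\tau_p\wedge\zeta_N,\qquad H(x)=E_x^uF(x(S)).$$

The strong Markov property gives $H\le F\le D(E^u_x\Phi(S)+H)$, and $E_x^u\Phi(S)$ is bounded uniformly in $x,u$. Apply the Harnack inequality to $H$. For any compact subset $K$ of a component of $\{p<|x|<N\}$, we get

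$$\sup_KF\le C(1+\inf_KF),\tag{3.1}$$

with $C$ independent of $u$ and $R$. It is therefore enough to find $p$ for which $\sup_uE^u_x\Phi(\tau_p)$ is bounded on $\{|x|=p+1\}$.

Suppose that there is no such $p$, and let $r\ge2$. By (3.1) and monotone convergence, for any $p$ and $A$ there are $u$ and $R<\infty$ such that $F\ge A$ on $\{|x|=p+1\}$. Fix $x_0\notin G$. For $p>|x_0|$, the probability of reaching that sphere from $x_0$ before $G$ is at least some $c(p)>0$, whatever the control.

Choose successively disjoint annuli $\{p_i<|x|<R_i\}$ and controls $u_i$, with $A=i/c(p_i)$. A control which equals $u_i$ on the $i$th annulus has $E_{x_0}\Phi(\tau)\ge i$ for all $i$. This contradicts (A6).

If $r=1$, then $F\ge A$ at one of the points $\pm(p_i+1)$. The same contradiction results at $x_0$ or at $-x_0$. Q.E.D.

Fix $G$ as in the lemma. In the rest of this section, all estimates are uniform over the admissible controls and over initial points in any given bounded set.

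**Lemma 3.2.** *Assume (A1), (A2) and (A4). Let $\Psi>0$ satisfy $\Psi(2y)\le D\Psi(y)$ on $(0,\infty)$, and let $\Psi(y)/y^p$ be nondecreasing for some $p>1$. Let $g\ge0$ be bounded on bounded sets, and put $A=\int_0^\tau g(x(t))dt$. If $P_x^u\{A>y\}\le C/\Psi(y)$ for all $y>0$, then $J_g$ is bounded on bounded sets and*

$$P_x^u\{J_g^*>y\}\le C/\Psi(y).$$

**Proof.** Integrating the tail gives $E^u_x[A;A>y]\le Cy/\Psi(y)$. In particular, $J=J_g$ is locally bounded. Fix $x$, and put

$$h(y)=\sup_uP^u_x\{J^*>y\},\qquad g_y=g\,I_{\{J>y\}}.$$

Stopping at the first time that $J(x(t))\le y$ shows that $J\le J_{g_y}+y$. By Lemma 2.1 and the maximal inequality for supermartingales, for any $\delta>0$,

$$y\,h(2y)\le J_{g_y}(x)\le\sup_uE^u_x[A;J^*>y]\le\delta y\,h(y)+C\delta y/\Psi(\delta y).$$

Take $\delta=1/(2D)$. The doubling property gives

$$\Psi(2y)h(2y)\le\tfrac12\Psi(y)h(y)+C.$$

Since $\Psi h$ is bounded on $(0,1]$, iteration proves the assertion. Q.E.D.

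The last step is the "good $\lambda$" device of Burkholder and Gundy [12].

**Theorem 3.1.** *Assume (A1), (A2), (A4), (A6) and (1.4). Then $U_0=1$, $U_j=J_{U_{j-1}}$ defines a Liapunov chain of length $n$. Moreover,*

$$P_x^u\{U_j^*>t^j\}\le C/\Phi(t),\qquad1\le j\le n-1,\tag{3.2}$$

*and $\tau(1+U_{n-1}^*)$ is uniformly integrable, for $u$ admissible and $x$ in any bounded set.*

**Proof.** By Lemma 3.1, $P^u_x\{\tau>t\}\le C/\Phi(t)$. Also $\int_0^\tau U_{j-1}dt\le\tau U_{j-1}^*$. So if $j=1$, or if (3.2) holds for $j-1$, then

$$P^u_x\Big\{\int_0^\tau U_{j-1}\,dt>t^j\Big\}\le C/\Phi(t).$$

For $j<n$, Lemma 3.2 applies with $\Psi(y)=\Phi(y^{1/j})$ and $p=n/j$. This proves (3.2) by induction.

Put

$$Z=(1+U_{n-1}^*)^{1/(n-1)},\qquad Q=Z^n\Lambda(\sqrt Z)^{-1/(n-1)}.$$

By (3.2), $P_x^u\{Z\ge2^i\}\le C/\Phi(2^i)$. Hence $Z^{n-1/2}$ is uniformly integrable, and

$$E_x^u[Q;2^i\le Z<2^{i+1}]\le C\Lambda(2^{i/2})^{-n/(n-1)}.$$

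The right side is summable by (1.4), so $Q$ is uniformly integrable too.

Let $\mathcal A$ be any event. Separate the cases $\tau\le\sqrt Z$ and $\tau>\sqrt Z$, and use Hölder's inequality in the second. This gives

$$E^u_x[\tau Z^{n-1};\mathcal A]\le E_x^u[Z^{n-1/2};\mathcal A]+(E_x^u\Phi(\tau))^{1/n}(E_x^u[Q;\mathcal A])^{1-1/n}.$$

The uniform integrability follows. In particular, $U_n$ is bounded on bounded sets, and Lemma 2.1 yields (1.5). Q.E.D.

## 4. The Cost Difference Formula

Since $f$ need not be bounded, local estimates do not give a global bound for $|\psi^u|$ in terms of the size of $V^u$. We use an integral estimate instead.

**Theorem 4.1.** *Assume (A1), (A2), (A4), and (A6) and (1.4) with $n=2$. Then*

$$\sup_{u,v}\int(|V^u|+|\psi^u|)\,d\mu_v<\infty,\qquad\lim_{N\to\infty}\sup_{u,v}\int_{|x|>N}(|V^u|+|\psi^u|)\,d\mu_v=0.\tag{4.1}$$

*For all admissible $u,v$, formula (1.3) holds with an absolutely convergent integral.*

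**Proof.** Put $U=1+U_1$, $V=V^u$ and $\phi=V/U$. By (2.4), $\phi$ is bounded uniformly in $u$. Theorem 3.1, (2.1) and (2.3) give $\sup_v\int U\,d\mu_v<\infty$, and

$$\sup_v\int_{|x|>N}U\,d\mu_v\le C\sup_{v,\;x\in\partial G_1}E^v_x[\tau U^*;\zeta_N<\tau]\to0.\tag{4.2}$$

Let $x\in\partial G_1$. Apply Lemma 2.2, with $m=1$, to $U(x(t\wedge\tau))$. By (3.2),

$$E_x^v\int_0^\tau\frac{|\nabla U|^2}{U}\,dt\le C\int_1^\infty\frac{E^v_x\ell(y)}{y}\,dy\le CE^v_xU^*\le C.\tag{4.3}$$

With $d=\nabla V-\phi\nabla U$, we have outside $G$

$$\mathscr L^v(V^2/U)=2\phi\,\mathscr L^vV-\phi^2\mathscr L^vU+2\,d'ad/U.$$

Here $\mathscr L^vU\le0$, and $|\mathscr L^vV|\le C(1+|\nabla V|)$ by (2.6). Ellipticity and Young's inequality give

$$\mathscr L^v(V^2/U)\ge c\,|\nabla V|^2/U-C\,(U+|\nabla U|^2/U).$$

Apply Itô's Lemma up to $\tau\wedge\zeta_N$. The expected terminal value is bounded, because $V^2/U\le CU$ and $U(x(t\wedge\tau))$ is a supermartingale. Let $N\to\infty$. By (4.3) and Theorem 3.1,

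$$E^v_x\int_0^\tau|\nabla V|^2/U\,dt\le C.$$

Thus $\sup_{u,v}\int|\psi^u|^2/U\,d\mu_v<\infty$, by (2.3). Schwarz's inequality and (4.2) now prove (4.1).

Finally, apply Itô's Lemma to $V$ over one cycle under $P^v_{\nu_v}$. The localization can be removed, since $\mathscr L^vV$ is $\mu_v$-integrable and $|V|\le CU^*$ on the return leg. The two ends of the cycle have the same law. By (2.2), $\int\mathscr L^vV\,d\mu_v=0$. In view of (2.6), this is (1.3). Q.E.D.

**Remark.** The second part of (4.1) includes the uniform tail condition on $\psi^u$ which is left as a proviso in the remark on the corollary in [1, Section 6].

## 5. The One Dimensional Case

On the line, one control is the worst at every point at once. This removes the difficulty.

**Theorem 5.1.** *Let $r=1$, and assume (A1), (A2) and (A4). Then (1.3) holds, with an absolutely convergent integral, for all admissible $u,v$. If (A6) also holds with $\Lambda\equiv1$, then there is a Liapunov chain of length $n$, and (1.2) holds.*

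**Proof.** Put $F_u(x)=\int_0^x(f+b^u)/a$, $p_u=e^{F_u}/a$ and $\tilde k=k^u-\theta(u)$. The function $p_u$ is a multiple of the invariant density. The solution of (2.4) has derivative

$$\psi^u(x)=e^{-F_u(x)}\int_x^\infty\tilde kp_u=-e^{-F_u(x)}\int_{-\infty}^x\tilde kp_u.$$

With $\Delta=F_v-F_u$, it follows that

$$\psi^u(b^u-b^v)p_v=-\Delta'e^\Delta\int_x^\infty\tilde kp_u.$$

Let $\bar u$ select, at each point, whichever of $u,v$ has the greater outward drift. For $y>0$,

$$\int_0^y|\Delta'|e^\Delta=2\int_0^y(\Delta')^+e^\Delta-e^{\Delta(y)}+1\le2\exp\int_0^y(\Delta')^+=2\,\frac{p_{\bar u}(y)}{p_u(y)}.$$

Since $p_{\bar u}$ is integrable, Fubini's theorem applies on $(0,\infty)$. The negative half line is treated in the same way. We obtain absolute convergence, and

$$\int\psi^u(b^u-b^v)p_v=\int\tilde k(p_u-p_v)=-\int\tilde kp_v.$$

This is (1.3).

For the second assertion, let $u^*(x)$ maximize $x\,b(x,\alpha)$, and put $U_j=E_x^{u^*}\tau^j/j!$. These functions are finite and increase outward on each half line. So $\mathscr L^uU_j\le\mathscr L^{u^*}U_j=-U_{j-1}$ outside $G$. Finally, (1.5), (1.6), (2.3) and (2.4) give (1.2). Q.E.D.

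## 6. The Example

**Theorem 6.1.** *Let $r\ge2$ and $n\ge2$, and suppose that (1.4) fails. There is a system satisfying (A1)–(A4), with smooth coefficients, $\sigma=I$, $\mathscr U=[-1,1]$ and $b$ linear in the control, such that:*

(a) *For a suitable $G$, $E_x\Phi(\tau)$ is bounded on bounded sets, uniformly over all nonanticipative controls. In particular, (A6) holds.*

(b) *There is no Liapunov chain of length $n$.*

(c) *If $n=2$, then for the constant controls $u\equiv1$ and $v\equiv-1$,*

$$\int|V^u|\,d\mu_v=\int(e^{u,v})^+d\mu_v=\int(e^{u,v})^-d\mu_v=\infty.$$

We first construct the system for $r=2$ and prove three lemmas about it. The control moves the state along the level curves of a function $z$, so it does not affect the drift of any function of $z$. It only selects between sectors in which $z$ moves quickly and sectors in which $z$ moves slowly.

**The scales.** Call a positive smooth function $h(z)$ *flat* if $h^{(j)}/h\to0$ as $z\to\infty$, for every $j\ge1$. Products and powers of flat functions are flat, and a flat function is $e^{o(z)}$.

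Let $\varphi$ be a smooth probability density supported in $(0,1)$. For $z\ge0$, put

$$\omega(z)=\int\Lambda(e^{z+y})\varphi(y)\,dy,\qquad\Omega(z)=1+\int_0^z\omega^{-n/(n-1)},\qquad\lambda^2=\omega^{1/(n-1)}\Omega.$$

By slow variation, $\omega$ is flat and $\omega(z)\sim\Lambda(e^z)$. Also $\omega(z)\ge\Lambda(e^z)$. Since (1.4) fails, $\Omega\to\infty$. It follows that $\Omega$ and $\lambda$ are flat. All three functions are nondecreasing and at least $1$. Put

$$\Xi(z)=e^{nz}\omega(z),\qquad q=\Xi''/\Xi'.$$

Then $q\to n$ and $q'\to0$.

**The coefficients.** Let $\vartheta$ be the polar angle. Choose smooth functions $\chi,\kappa$ of $\sin^2\vartheta$, with values in $[0,1]$, such that

$$\chi=1\ \text{ if }|\sin\vartheta|\le\tfrac12,\qquad\chi=0\ \text{ if }|\cos\vartheta|\le\tfrac12,$$

$$\kappa=0\ \text{ if }|\sin\vartheta|\le\tfrac14,\qquad\kappa=1\ \text{ if }|\sin\vartheta|\ge\tfrac12.$$

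For large $|x|$, define $z=z(x)$ by

$$\log|x|=z/2-\chi(\vartheta)\log\lambda(z).\tag{6.1}$$

The $z$-derivative of the right side tends to $1/2$, uniformly in $\vartheta$. Thus $z(x)$ is smooth, and its radial derivative is $(2+o(1))/|x|$. Let $\mathbf t$ be the counterclockwise unit tangent to the level curves of $z$. Implicit differentiation gives

$$e^{-z}\le|x|^{-2}\le|\nabla z|^2\le e^{-z+o(z)},\qquad|\Delta z|\le e^{-z+o(z)},\qquad\mathbf t\cdot\nabla\vartheta\ge e^{-z/2-o(z)}.\tag{6.2}$$

In a sector where $\chi$ is constant, $|\nabla z|=(2+o(1))/|x|$ and $\mathbf t=(-\sin\vartheta,\cos\vartheta)$.

Let $f$ be the radial vector field determined by

$$\tfrac12\Delta z+f\cdot\nabla z=-\kappa e^{-z}-\tfrac12q(z)|\nabla z|^2.$$

By (6.2), $f(x)\to0$ as $|x|\to\infty$. Put

$$b(x,\alpha)=\alpha\beta(x),\qquad\beta=\cos\vartheta\,\tanh(x_2)\,\mathbf t,\qquad k(x,\alpha)=\tanh x_2.$$

Extend $f$ and $\beta$ to the plane by a smooth radial cutoff which equals $1$ far out. Conditions (A1)–(A3) hold.

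Since $\beta\cdot\nabla z=0$, for every smooth $F$ and every control value $\alpha$ we have, for large $|x|$,

$$\mathscr L^\alpha F(z)=-\kappa e^{-z}F'+\tfrac12(F''-qF')|\nabla z|^2.\tag{6.3}$$

In particular,

$$\mathscr L^\alpha e^z=-\kappa-\tfrac12(q-1)e^z|\nabla z|^2\le-\tfrac14,\qquad\mathscr L^\alpha\Xi(z)=-\kappa e^{-z}\Xi'\le0.\tag{6.4}$$

So (A4) holds, with $W_1=e^z$ far out.

Below, $G$ is any disc so large that the inequalities asserted for large $|x|$ hold outside it. Let $\eta_N$ be the first time that $z\ge N$. By (6.4), $Y_t=\Xi(z(x(t\wedge\tau)))$ is a supermartingale under every control. Therefore

$$P_x\{\eta_N<\tau\}\le\Xi(z(x))/\Xi(N).\tag{6.5}$$

**Lemma 6.1.** *For every nonanticipative control and every $x\notin G$, $E_x\Phi(\tau)\le C\,\Xi(z(x))$.*

**Proof.** We have $\tau\le A_1+A_2$, where $A_1=\int_0^\tau\kappa\,dt$ and $A_2$ is the time spent in $\{|\sin\vartheta|\le1/2\}$ before $\tau$.

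For $A_1$ we use a supermartingale of the type employed in [7]. Put

$$y=e^z,\qquad\Phi_1(y)=\Xi(\log y)\ge\Phi(y),\qquad m(y)=\frac{\Phi_1''(y)}{\Phi_1'(y)}=\frac{q(\log y)-1}{y}.$$

The function $m$ is eventually decreasing, and (6.4) reads $\mathscr L^\alpha y=-\kappa-\frac12m(y)|\nabla y|^2$. With $K_t=\int_0^t\kappa\,ds$, the drift of $\Phi_1(y+K_t)$ is thus

$$\tfrac12\Phi_1'(y+K_t)\,[m(y+K_t)-m(y)]\,|\nabla y|^2\le0.$$

Hence $E_x\Phi(A_1)\le Y_0$.

For $A_2$, put $\gamma(z)=e^z/\lambda^2(z)$. Where $\chi=1$, we have $|x|^2=\gamma(z)$, and so $\gamma|\nabla z|^2\ge1$. In terms of the local times of $Y$,

$$A_2\le\int_{z_0}^\infty\gamma(z)\,\frac{\ell(\Xi(z))}{\Xi'(z)}\,dz,\qquad z_0=\min_{\partial G}z.$$

Let $I_N$ be the part of this integral over $z\le N$. Minkowski's inequality, Lemma 2.2 and the maximal inequality for $Y$ give

$$\|I_N\|_{n+1}\le C\int_{z_0}^N\gamma(z)\Big(\frac{Y_0}{\Xi(z)}\Big)^{1/(n+1)}dz\le C\gamma(N)\Big(\frac{Y_0}{\Xi(N)}\Big)^{1/(n+1)}.$$

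The last step holds because the logarithmic derivative of the integrand tends to $1/(n+1)$. Unless $\eta_N<\tau$, we have $A_2\le I_N$. By (6.5) and Markov's inequality,

$$P_x\{A_2>\gamma(N)\}\le CY_0/\Xi(N).$$

The function $\gamma$ eventually increases to infinity, and $\Phi(\gamma(N+1))\le C\,\Xi(N)\lambda(N)^{-2n}$. Therefore

$$E_x\Phi(A_2)\le C+CY_0\sum_N\lambda(N)^{-2n}.$$

The sum converges, since $\lambda^{-2n}=\Omega'/\Omega^n$ is decreasing and integrable. The doubling property of $\Phi$ completes the proof. Q.E.D.

From now on, $u\equiv1$ and $v\equiv-1$. The reflection $x_2\mapsto-x_2$ preserves $\mathscr L^u$ and $\mathscr L^v$, and changes the sign of $k$. Consequently $\theta(u)=\theta(v)=0$, and $\mu_v$ is symmetric. By the uniqueness in (2.4), $V^u$ is odd in $x_2$. So is $e^{u,v}=2\beta\cdot\nabla V^u$.

**Lemma 6.2.** *If $x_2\ge1$ and $|x|$ is large, then $E_x^u\tau\ge ce^z$ and $V^u(x)\ge ce^z$.*

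**Proof.** On $\mathcal D=\{x_2>1/2\}\setminus G$, put

$$H=e^z-e^{3z/4}(1-\sin\vartheta)-e^{z-(x_2-1/2)/3}.$$

We claim that $\mathscr L^uH\ge-C$ on $\mathcal D$.

By (6.2) and (6.4), $\mathscr L^ue^z\ge-e^{o(z)}$ everywhere, and $\mathscr L^ue^z\ge-C$ where $|\cos\vartheta|<1/2$. Since $f$ is radial and $\vartheta$ is harmonic,

$$-\mathscr L^u[e^{3z/4}(1-\sin\vartheta)]=e^{3z/4}\cos^2\vartheta\,\tanh(x_2)\,\mathbf t\cdot\nabla\vartheta+o(1).$$

The main term is nonnegative on $\mathcal D$, and it is at least $e^{z/4-o(z)}$ where $|\cos\vartheta|\ge1/2$. This takes care of the first two terms of $H$.

For the third term,

$$\mathscr L^ue^{z-(x_2-1/2)/3}=e^{z-(x_2-1/2)/3}\big[\tfrac1{18}-\tfrac13\beta_2+o(1)\big].$$

Where $\sin\vartheta\le1/2$, we have $\beta_2=\cos^2\vartheta\tanh x_2>1/3$, so the bracket is negative. Elsewhere $x_2\ge|x|/2$, and the whole expression tends to zero. The claim follows.

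Let $S$ be the exit time from $\mathcal D$. We have $H\le e^z$, and $H\le0$ on $\{x_2=1/2\}$. Itô's Lemma up to $S\wedge\eta_N$ gives

$$H(x)\le CE_x^uS+C+e^NP^u_x\{\eta_N<\tau\}.$$

The last term tends to zero by (6.5). For $x_2\ge1$ and large $|x|$, we have $H(x)\ge ce^z$. Hence $E^u_x\tau\ge E_x^uS\ge ce^z$.

Now use (2.5) at the first hitting time of $G\cup\{x_2=0\}$. On this set $V^u$ is bounded, because it vanishes on the axis. Before that time $k\ge0$, and before $S$ we have $k\ge\tanh\frac12$. Thus $V^u(x)\ge cE^u_xS-C$. Q.E.D.

**Lemma 6.3.** *There is a nonempty open set $O$ outside $G_1$ such that*

$$E_x^v\int_0^\tau e^{(n-1)z}I_{\{|x_2|\le2\}}\,dt=\infty,\qquad x\in O.\tag{6.6}$$

*Furthermore,*

$$\int_{\{x_2\ge1\}\setminus G}e^{(n-1)z}\,d\mu_v=\infty.\tag{6.7}$$

**Proof.** Let $\Sigma=\{|\sin\vartheta|<1/4\}\setminus G$, and let $S$ be its exit time. In $\Sigma$ we have $\kappa=0$ and $\chi=1$. For $j\in\{0,n-1\}$, we have there

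$$\mathscr L^v(e^{jz}\cosh x_2)=e^{jz}\cosh x_2\,\big[\tfrac12-\cos^2\vartheta\tanh^2x_2+o(1)\big]\le e^{jz}\big(4I_{\{|x_2|\le2\}}-1\big).\tag{6.8}$$

Put

$$\Theta=\Xi(z)-\cosh x_2-12e^z.$$

By (6.4) and (6.8) with $j=0$, $\mathscr L^v\Theta\ge0$ in $\Sigma$. On the straight sides of $\Sigma$ we have $|x_2|=|x|/4$, and so $\Theta\le0$. On $\partial G$, $\Theta\le C_0$ for some $C_0\ge0$. Also $\Theta\to\infty$ along the axis. Thus $\Theta>C_0+1$ on a nonempty open set $O\subset\Sigma\setminus G_1$. Since $\Theta\le\Xi(z)$, optional stopping gives

$$P^v_x\{\eta_N<S\}\ge1/\Xi(N),\qquad x\in O,\ N>z(x).\tag{6.9}$$

Next, let $F(z)=\int_0^z\Xi'\log\Omega$. Then $F\ge0$, and $F/\Xi\to\infty$ because $\Omega\to\infty$. In $\Sigma$ we have $|\nabla z|^2\le C\lambda^2e^{-z}$, so (6.3) gives

$$\mathscr L^vF=\tfrac12\,\Xi'\,\frac{\Omega'}{\Omega}\,|\nabla z|^2\le Ce^{(n-1)z}.$$

By Itô's Lemma and (6.9),

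$$CE^v_x\int_0^Se^{(n-1)z}\,dt\ge F(N)/\Xi(N)-F(z(x))\to\infty.$$

On the other hand, (6.8) with $j=n-1$ and localization give

$$E_x^v\int_0^Se^{(n-1)z}\,dt\le e^{(n-1)z(x)}\cosh x_2+4E_x^v\int_0^Se^{(n-1)z}I_{\{|x_2|\le2\}}\,dt.$$

This proves (6.6).

A cycle visits any closed disc in $O$ with positive probability. By (2.2), $e^{(n-1)z}$ therefore has infinite $\mu_v$-integral over $\{|x_2|\le2\}\setminus G$. The drift is bounded. So from any point $x$ of that strip there is probability at least $c$ that $x_2(1)\ge1$ and $|x(1)-x|\le5$. Since $\nabla z\to0$, the invariance of $\mu_v$ gives (6.7). Q.E.D.

**Proof of Theorem 6.1.** First let $r=2$. Part (a) is Lemma 6.1.

Suppose that there is a chain of length $n$, and take $G$ large. By (1.6), Jensen's inequality and Lemma 6.2, $U_{n-1}\ge ce^{(n-1)z}$ at the distant points with $x_2\ge1$. But (1.5) and (2.3) show that $U_{n-1}$ is $\mu_v$-integrable outside $G$. This contradicts (6.7), and proves (b).

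Now let $n=2$. Lemma 6.2 and (6.7) give $\int|V^u|d\mu_v=\infty$. Write $V=V^u$ and $g=e^{u,v}$. By symmetry, it remains to prove that $\int|g|\,d\mu_v=\infty$.

Suppose not. Enlarge $G$ so that $V\ge ce^z$ on $\{x_2=1\}\setminus G$, and take $O$ from Lemma 6.3 for this $G$. By (2.2), there is an $x\in O$ with $E_x^v\int_0^\tau|g|\,dt<\infty$.

Let $S_1<T_1<S_2<\cdots$ be the successive hitting times of the lines $\{x_2=1\}$ and $\{x_2=0\}$, and put $\eta=\tau\wedge\eta_N$. By (2.6), $\mathscr L^vV=-k-g$. Also $V(x(T_i))=0$. Apply Itô's Lemma on the union of the intervals $[S_i\wedge\eta,T_i\wedge\eta]$. The stochastic integral has a bounded integrand and $E^v_x\eta<\infty$, so its mean is zero. Hence

$$E_x^v\sum_{S_i<\eta}V(x(S_i))\le E^v_x\int_0^\tau(1+|g|)\,dt+E_x^v|V(x(\eta))|.$$

By (2.4) and (6.4), $|V|\le Ce^z$, and the last term is at most $Ce^{z(x)}$. Letting $N\to\infty$, we get

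$$E_x^v\sum_{S_i<\tau}e^{z(x(S_i))}<\infty.\tag{6.10}$$

Suppose that $t<\tau$, $|x_2(t)|\le2$, and $x(t)$ is at distance more than $5$ from $G$. Since the drift is bounded, with conditional probability at least $c$ the path on $(t,t+1]$ stays within distance $5$ of $x(t)$, meets the axis, and later meets $\{x_2=1\}$. In that event some $S_i<\tau$ lies in $(t,t+1]$, and $z(x(S_i))\ge z(x(t))-1$. Integration over $t$ yields

$$E^v_x\int_0^\tau e^zI_{\{|x_2|\le2\}}\,dt\le CE^v_x\tau+CE^v_x\sum_{S_i<\tau}e^{z(x(S_i))}.$$

Thus (6.10) contradicts (6.6). This proves (c).

For $r>2$, adjoin uncontrolled coordinates $\bar x\in R^{r-2}$ with drift $-|\bar x|^2\bar x$. By (6.3), $\mathscr L^\alpha e^{3z/2}\to-\infty$. So a smooth extension of $e^{3z/2}$, plus $|\bar x|^2$, verifies (A4). Under $u$ and $v$, the planar component is unchanged. Hitting times of balls can only increase, so $V^u$ is unchanged by the uniqueness in (2.4). Parts (b) and (c) therefore carry over.

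For (a), make repeated trials. In each trial, wait until the planar component is in the disc $G$, and then wait one more unit of time. Call the trial a success if the planar component is then in $G$ and $|\bar x|\le1$. The cubic drift and Girsanov's theorem bound the conditional probability of success below, uniformly in the state and the control. So the number $M$ of trials up to the first success has a geometric tail.

The planar drift is bounded, and $\Xi(z(x))$ grows polynomially in $|x|$. By Lemma 6.1, the durations $d_i$ of the trials have uniformly bounded conditional $\Phi$-moments, for initial points in a bounded set. Finally, $\sum_{i\le M}d_i\le\max_{i\le M}2i^2d_i$, and $\Phi(2i^2t)\le Ci^p\Phi(t)$ for some $p$. Therefore

$$E\,\Phi\Big(\sum_{i\le M}d_i\Big)\le C\sum_ii^pP\{M\ge i\}\le C.$$

Q.E.D.

Theorems 3.1, 4.1 and 6.1 give the announced test.

**Corollary.** *Fix $r\ge2$, $n\ge2$, and $\Lambda$ as in Section 1. Every system satisfying (A1)–(A4) and (A6) has a Liapunov chain of length $n$ if and only if (1.4) holds. When $n=2$, (1.4) is also equivalent to each of the following:*

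(i) *In every such system, (1.2) holds for all admissible $u,v$.*

(ii) *In every such system, (1.3) holds with an absolutely convergent integral for all admissible $u,v$.*

**Remark on the exponent in (A5).** Take the planar example with $n=2$ and $W_1=e^z$. By (6.2) and (6.3), for each $p\in[1,2)$ and all admissible controls $u$,

$$\mathscr L^u(W_1^p)\le C_p-c_pW_1^{p-1},\qquad c_p>0.$$

So for (1.2) and (1.3), the square in (A5) cannot be replaced by any smaller power. This remains true if uniformly bounded second moments of the return times are assumed as well.
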